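\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage{algorithm,algorithmic}

\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{A Sampling Theorem for Summary Causal Graphs in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sampling rates at which the summary causal graph of a multivariate time series can be recovered. We first consider nonlinear additive models with unknown lags, unknown noise distributions and an acyclic summary graph; instantaneous effects are allowed under a non-cancellation condition. With three series or more, the graph is identifiable if and only if the sampling periods are pairwise coprime. The periods may be arbitrarily large, and all mechanisms are recovered with the graph. We then treat delay equations in continuous time, with cycles and hidden series, where the exact condition is that the periods be pairwise incommensurable. Finally, we bound the duration of observation needed in discrete time. On a regular class of nonlinear models, it is of the exact order of the largest product of two periods when the periods are pairwise coprime, and at least exponential in any factor that two periods share.
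\end{abstract}

\section{Introduction}

The components of a monitored system are seldom recorded on the same clock, and most are recorded more slowly than they interact. One would still like to know which component acts on which. Consider stationary time series $X^q$, $q\in V=\{1,\dots,d\}$. Their \emph{full-time graph} has one vertex per variable $X^q_t$ and one edge per direct causal relation. The object of interest is coarser.

\begin{Definition}[Summary causal graph, after \cite{ADG}]
For $p\neq q$, the summary causal graph has an edge $X^p\to X^q$ if $X^p_{t-\gamma}$ is a direct cause of $X^q_t$ for some lag $\gamma\geq 0$. We denote by $\Pa(q)$ the set of such $p$. Self-loops are left implicit.
\end{Definition}

Assaad, Devijver and Gaussier \cite{ADG} posed the problem of learning this graph from series with different sampling rates. They assume that the graph is acyclic and that each series depends on its own past through the previous instant only, while lags between series are arbitrary. Their method compares windows at \emph{compatible} lags, that is, lags which recur in the data. They do not settle whether the sampled data determine the graph at all. The difficulty is that, in a chain $X^1\to X^2\to X^3$, most instants of the mediator are never recorded and cannot be conditioned on.

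\begin{Definition}[Sampled law]
Given periods $k_1,\dots,k_d$, the \emph{sampled law} is the joint law of $(X^q_t: q\in V,\ t\in k_q\Z)$. The graph is \emph{identifiable} in a class of models if any two models of the class with the same sampled law have the same summary causal graph.
\end{Definition}

We show that identifiability is decided by the arithmetic of the periods, whatever their size. Our contributions are as follows:
\begin{itemize}
\item For additive models, with instantaneous effects allowed under a non-cancellation condition, and for $d\geq3$, the graph is identifiable if and only if the periods are pairwise coprime (Theorems~\ref{th:main} and~\ref{th:converse}). The sampled law then determines the law of the process at all instants.
\item Some restriction on the mechanisms is unavoidable. The causal Markov condition, faithfulness, acyclicity and first-order self-causation do not ensure identifiability as soon as one period exceeds $1$ (Theorem~\ref{th:faith}).
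\item For delay equations in continuous time, with cycles and hidden series, an edge between $X^p$ and $X^q$ is identifiable if and only if $k_p/k_q$ is irrational (Theorem~\ref{th:cont}).
\item On a regular class of additive models, periods $(k,k+1)$ require a duration of observation of order $k^2$, whereas periods $(k,k)$ require at least $k(4^k-1)$ (Theorem~\ref{th:time}).
\end{itemize}

Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:tools} introduces the models and a test that can be evaluated on sampled data. Section~\ref{sec:cd} proves the identifiability results, Section~\ref{sec:time} studies the duration of observation, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:rw}

Most work on slow sampling assumes a common period. Constraint-based methods \cite{DP,HPJED} return the set of first-order graphs that are consistent with the observed independencies. Gong et al.\ \cite{Gong} obtain identifiability for linear first-order models with non-Gaussian noise. Liu et al.\ \cite{Liu} treat nonlinear first-order models without instantaneous effects, using proxy variables under faithfulness and a completeness assumption.

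For different periods, the identifiability results we know of are linear. Tank, Fox and Shojaie \cite{Tank} extend \cite{Gong} to mixed frequencies by subsampling all series at a common multiple of the periods, and use observations one step apart to fix signs. Anderson et al.\ \cite{Anderson} prove generic identifiability of autoregressions of any order when at least one series is observed at every instant. Reiter \cite{Reiter} gives conditions under which instrumental processes identify a linear effect, in a given graph, from periodically incomplete observations. Xu et al.\ \cite{Xu} estimate linear first-order models with values missing at random. Theorem~\ref{th:main} allows nonlinear effects, Gaussian or non-Gaussian noise and lags with no known bound. It needs no fully observed series and no completeness assumption, and for lagged effects it has no exceptional parameters. We are not aware of an earlier necessary and sufficient condition on the periods.

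Several ingredients are borrowed. That two coprime samplers produce every lag is the basis of coprime sensing \cite{VP}. There, both samplers read the same signal, so its autocovariance is recovered directly. Here each series has only one sampler, and its missing autodependence must be deduced from the causal structure. Using the past of other series as instruments goes back to the extended Yule--Walker equations \cite{CZ}, and building a causal order from residuals is standard for fully observed additive noise models \cite{PJS}. In continuous time, the aliasing of networks under a common period is studied in \cite{Yue}. Zhang et al.\ \cite{Zhang} observed that, in finely sampled data with fast noise, correlations between two nodes reveal the strength and delay of their link even when all other nodes are hidden. Property~\ref{pr:kink} is a rigorous form of their idea.

\section{Dependence Measures under Different Sampling Rates}\label{sec:tools}

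Except in Section~\ref{sec:cont}, time is discrete and the periods are positive integers.

\subsection{Additive Models}

An \emph{input from} $A\subseteq V$ is a finite sum
\[
H_t=\sum_{p\in A}\sum_{\gamma\geq0}h^p_\gamma(X^p_{t-\gamma}),
\]
where the $h^p_\gamma$ are Borel functions of at most polynomial growth. A number $a$ is \emph{admissible} for $q$ if $|a|<1$ and, when $k_q$ is even, $a\geq0$. The map $a\mapsto a^{k_q}$ is injective on admissible numbers. For pairwise coprime periods, the sign restriction concerns at most one series, and Example~\ref{ex:sign} shows that it is needed.

\begin{Definition}[Additive model]\label{def:model}
An additive model consists of an acyclic graph on $V$ and equations
\begin{equation}\label{eq:model}
X^q_t=a_qX^q_{t-1}+F^q_t+\xi^q_t,\qquad F^q_t=\sum_{p\in\Pa(q)}\sum_{\gamma\geq0}f^{pq}_\gamma(X^p_{t-\gamma}).
\end{equation}
Here $a_q$ is admissible, $F^q$ is an input from $\Pa(q)$, and for each $p\in\Pa(q)$ some $f^{pq}_\gamma$ is not almost everywhere constant. The noises $\xi^q_t$ are independent. Their law does not depend on $t$, has an everywhere positive density, and satisfies $\E e^{c|\xi^q_t|}<\infty$ for some $c>0$.
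\end{Definition}

Equation~\eqref{eq:model} is the generating equation of the simulations in \cite{ADG}, with time-invariant coefficients and general functions and noises. An \emph{instantaneous effect} is a non-constant $f^{pq}_0$. The stationary solution is defined, along a causal order, by
\begin{equation}\label{eq:dec}
X^q_t=\Phi^q_t+U^q_t,\qquad \Phi^q_t=\sum_{j\geq0}a_q^jF^q_{t-j},\qquad U^q_t=\sum_{j\geq0}a_q^j\xi^q_{t-j}.
\end{equation}
By induction, these series converge in every $L^m$, $m<\infty$. The process $U^q$ is independent of the non-descendants of $q$, where $q$ counts as its own descendant. The noises at time $t$ are independent of $(X_s)_{s<t}$.

\begin{Property}\label{pr:unique}
If a finite sum $\sum_i h_i(X^{p_i}_{s_i})$ over distinct pairs $(p_i,s_i)$ is almost surely constant, then every $h_i$ is almost everywhere constant.
\end{Property}

\begin{proof}
Given the past of a finite time window, the variables in the window have a density which is a product of shifted noise densities. It is therefore positive. The law of $(X^{p_i}_{s_i})_i$ is thus equivalent to Lebesgue measure, and the claim follows from Fubini's theorem.
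\end{proof}

\subsection{Compatible Lags}

We call \emph{cross laws} the laws of the pairs $(X^p_0,X^q_\ell)$, for $p\neq q$ and $\ell\in\Z$.

\begin{Property}\label{pr:lags}
The set of $s\in k_p\Z$ with $s+\ell\in k_q\Z$ is a residue class modulo $\lcm(k_p,k_q)$ if $\gcd(k_p,k_q)$ divides $\ell$, and is empty otherwise. For pairwise coprime periods, the sampled law therefore determines all cross laws.
\end{Property}

\begin{proof}
The first claim is the Chinese remainder theorem. The second follows by stationarity.
\end{proof}

\begin{Example}
With $k_1=4$ and $k_2=5$, the lags $1,2,3$ occur at the pairs of instants $(4,5)$, $(8,10)$, $(12,15)$. With $k_1=k_2=4$ they never occur. In neither case does one observe two consecutive values of a series, so Equation~\eqref{eq:model} cannot be fitted by regression.
\end{Example}

\subsection{Prima Facie Condition}

Instantaneous effects can be impossible to orient even when all periods equal $1$. Let $U^1,U^2$ be independent copies of a Gaussian first-order autoregression, and let $X^1=U^1$ and $X^2=X^1+U^2$. Then $X^1=X^2/2+(U^1-U^2)/2$, and the last term is independent of $X^2$. This gives an additive model with the opposite edge. The reason is that the past of the cause says nothing new about the effect. We exclude this with a covariance analogue of the prima facie causes of \cite{ADG}.

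From now on, orthogonality and closed spans refer to $L^2$ modulo constants, with the covariance as inner product. A set $A\subseteq V$ is \emph{ancestral} if it contains the parents of its elements. For such a set and $q\notin A$, let $\cS(A,q)$ be the closed span of the variables
\[
g(X^p_s),\qquad\text{with}\quad p\in A,\ s\leq0,\quad\text{or}\quad p\notin A\cup\{q\},\ s\leq-1,
\]
where $g$ is Borel with polynomial growth. Note that $\xi^r_0\perp\cS(A,q)$ for every $r\notin A$.

\begin{Definition}[Prima facie condition]\label{def:pf}
The condition holds at $q$ if, for every ancestral set $A\not\ni q$ with $\Pa(q)\not\subseteq A$, no input $H$ from $A$ satisfies $F^q_0-H_0\perp\cS(A,q)$. A model is \emph{prima facie} if the condition holds at every $q$.
\end{Definition}

\begin{Property}\label{pr:pf}
\emph{(a)} Every additive model without instantaneous effects is prima facie.

\emph{(b)} A linear model in which all $a_q$ are nonzero, and which is faithful to its full-time graph, is prima facie.

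\emph{(c)} In any additive model, add $\theta\sum_{p\in\Pa(q)}\tanh(X^p_{t-1})$ to $F^q_t$. Then the condition holds at $q$ for all but finitely many $\theta$.
\end{Property}

\begin{proof}
Suppose that $F^q_0-H_0\perp\cS(A,q)$, and let $p\in\Pa(q)\setminus A$.

(a) Here $F^q_0-H_0$ also belongs to $\cS(A,q)$, so it is constant. This contradicts Property~\ref{pr:unique}, since $F^q$ involves $X^p$ and $H$ does not.

(b) In $F^q_0$, repeatedly replace each $X^r_0$ with $r\notin A$ by its equation. By acyclicity this terminates and never introduces $X^q$. We obtain $F^q_0=S+L$, where $S\in\cS(A,q)$ and $L$ is a linear combination of the $\xi^r_0$, $r\notin A$. Then $S-H_0$ belongs to $\cS(A,q)$ and is orthogonal to it, so it is constant. Up to a constant,
\[
X^q_0=a_qX^q_{-1}+H_0+(L+\xi^q_0),
\]
and $L+\xi^q_0$ is independent of $(X^A,(X_s)_{s<0})$. Let $C$ consist of $X^q_{-1}$ and the arguments of $H_0$. Given $C$, the variable $X^q_0$ is independent of each $X^p_s$, $s<0$. However, either one of these is a parent of $X^q_0$, or $X^p_{-1}\to X^p_0\to X^q_0$ is a path that is open given $C$. This contradicts faithfulness.

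(c) Apart from finitely many $\theta$, the graph is unchanged. The non-descendants of $q$ include $A\cup\Pa(q)$ and do not depend on $\theta$. Suppose that the same $A$ violates the condition for $\theta\neq\theta'$, with inputs $H$ and $H'$. Then
\[
(\theta-\theta')\sum_{r\in\Pa(q)}\tanh(X^r_{-1})-H_0+H'_0
\]
is a sum of generators of $\cS(A,q)$ that involve non-descendants only, and it is orthogonal to all such generators. It is thus constant, contradicting Property~\ref{pr:unique}. Each $A$ therefore excludes at most one further value of $\theta$.
\end{proof}

\subsection{Residual Test}

The following test decides whether a series can be appended to an ancestral set whose law is already known. It avoids the short-lag autodependence of all series outside that set.

\begin{Definition}[Residual test]
Let $A$ be ancestral and $q\notin A$. Let $\alpha$ be admissible for $q$ and $H$ be an input from $A$. Put $R_t=X^q_t-\sum_{j\geq0}\alpha^jH_{t-j}$. The pair $(\alpha,H)$ \emph{passes the test} for $(A,q)$ if
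\begin{align}
&X^q_0-\alpha X^q_{-1}-H_0\ \perp\ \cS(A,q),\label{eq:T1}\\
&\Cov(R_{k_q},R_0)=\alpha^{k_q}\Var(R_0).\label{eq:T2}
\end{align}
\end{Definition}

\begin{Property}\label{pr:obs}
Whether \eqref{eq:T1} holds depends only on the cross laws and on the law of $X^A$ at all instants. Whether \eqref{eq:T2} holds depends only on these and on the law of $(X^q_0,X^q_{k_q})$.
\end{Property}

\begin{proof}
It suffices to check \eqref{eq:T1} on generators $g(X^p_s)$, where $p\neq q$. Their covariance with $X^q_t$ is given by a cross law. Their covariance with a term of $H$ is given by the law of $X^A$ if $p\in A$, and by a cross law otherwise. Expanding \eqref{eq:T2} produces absolutely convergent sums of covariances of the same types, together with $\Var(X^q_0)$ and $\Cov(X^q_{k_q},X^q_0)$.
\end{proof}

\begin{Property}\label{pr:test}
In any additive model, if $\Pa(q)\subseteq A$, then $(a_q,F^q)$ passes the test. Conversely, if the model is prima facie and $(\alpha,H)$ passes the test, then $\Pa(q)\subseteq A$, $\alpha=a_q$, and $H-F^q$ is constant.
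\end{Property}

\begin{proof}
For $(a_q,F^q)$, the variable in \eqref{eq:T1} is $\xi^q_0$, and $R=U^q$. This proves the first claim.

Conversely, let $\cN_t$ be the closed span of the $g(X^p_s)$ with $s\leq t$ and $p$ a non-descendant of $q$. Write $R=\Psi+U^q$, where
\[
\Psi_t=\Phi^q_t-\sum_{j\geq0}\alpha^jH_{t-j}\in\cN_t .
\]
The variable in \eqref{eq:T1} is $R_0-\alpha R_{-1}$. Since $\cN_{-1}\subseteq\cS(A,q)$ and $U^q$ is independent of the non-descendants, \eqref{eq:T1} and stationarity give
\begin{equation}\label{eq:white}
\Psi_t-\alpha\Psi_{t-1}\perp\cN_{t-1}\qquad\text{for all }t.
\end{equation}
For $t\geq1$ we have $\Psi_0\in\cN_{t-1}$. Hence $\Cov(\Psi_t,\Psi_0)=\alpha^t\Var(\Psi_0)$ by induction on $t$. As $\Psi$ and $U^q$ are independent,
\[
\Cov(R_{k_q},R_0)-\alpha^{k_q}\Var(R_0)=(a_q^{k_q}-\alpha^{k_q})\Var(U^q_0).
\]
By \eqref{eq:T2} and admissibility, $\alpha=a_q$. Now \eqref{eq:T1} reads $F^q_0-H_0+\xi^q_0\perp\cS(A,q)$, so $F^q_0-H_0\perp\cS(A,q)$. The prima facie condition forces $\Pa(q)\subseteq A$. Then $F^q_0-H_0$ belongs to $\cS(A,q)$ as well, and is constant.
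\end{proof}

\section{Causal Discovery under Different Sampling Rates}\label{sec:cd}

\subsection{Without Hidden Common Causes}

\subsubsection{Coprime Periods Are Sufficient}

\begin{Theorem}\label{th:main}
Let the periods be pairwise coprime, and let $M$ be a prima facie additive model. Let $M'$ be any additive model with the same sampled law. Then $M$ and $M'$ have the same summary causal graph and the same coefficients $a_q$. Their functions $f^{pq}_\gamma$ agree almost everywhere up to additive constants, and their noise laws agree up to translation. The law of $(X_t)_{t\in\Z}$ is the same in both.
\end{Theorem}

\begin{proof}
Suppose that $A\neq V$ is ancestral in both models and that the conclusions hold for the series in $A$. This is true for $A=\emptyset$. Choose $q\notin A$ whose parents in $M'$ all lie in $A$. By Property~\ref{pr:test}, the pair $(a'_q,F'^q)$ passes the test for $(A,q)$ in $M'$. By Properties~\ref{pr:lags} and~\ref{pr:obs}, it also passes in $M$. Property~\ref{pr:test}, now applied to $M$, shows that $\Pa(q)\subseteq A$, that $a_q=a'_q$, and that $F^q-F'^q$ is constant. By Property~\ref{pr:unique}, the individual functions agree up to constants, so $q$ has the same parents in both models.

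Move the constant into the noise of $M'$. Then $\Phi^q$ is the same function of $X^A$ in both models, and so has the same law. Since $\Phi^q$ and $U^q$ are independent, the cumulants satisfy
\begin{equation}\label{eq:cum}
\kappa_m(\xi^q_0)=(1-a_q^m)\big(\kappa_m(X^q_0)-\kappa_m(\Phi^q_0)\big),\qquad m\geq1.
\end{equation}
The two noises thus have the same moments. They have an exponential moment, so they have the same law. By \eqref{eq:dec}, the law of $X^{A\cup\{q\}}$ is the same in both models. The set $A\cup\{q\}$ is ancestral in both, which completes the induction.
\end{proof}

By Property~\ref{pr:pf}(a), the theorem applies to every additive model without instantaneous effects, faithful or not. The proof gives the population procedure in Algorithm~\ref{alg}. By Property~\ref{pr:test}, a passing pair exists at every step, and any passing pair is correct.

\begin{algorithm}[ht]
\caption{Reconstruction from the sampled law, for pairwise coprime periods.}\label{alg}
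\begin{algorithmic}
\STATE $A=\emptyset$
\WHILE{$A\neq V$}
\STATE Find $q\notin A$ and a pair $(\alpha,H)$ satisfying \eqref{eq:T1} and \eqref{eq:T2}
\STATE Set $a_q=\alpha$ and $F^q=H$; draw $X^p\to X^q$ for each $p$ with a non-constant term in $H$
\STATE Obtain the law of $\xi^q$ from \eqref{eq:cum}, and the law of $X^{A\cup\{q\}}$ from \eqref{eq:dec}
\STATE $A=A\cup\{q\}$
\ENDWHILE
\STATE \textbf{Return} the graph and the mechanisms
\end{algorithmic}
\end{algorithm}

\subsubsection{Coprime Periods Are Necessary}

One common factor between two periods is enough to lose identifiability, even if all other series are fully observed. Moreover, the loss occurs for a whole family of chains, with no relation imposed among their coefficients.

\begin{Theorem}\label{th:converse}
Let $d\geq3$ and $\gcd(k_2,k_3)>1$. Let $M$ be an additive model whose only edges are $X^1\to X^2\to X^3$, with centered Gaussian $\xi^2$ and $\xi^3$, with $a_3\neq0$, and with $F^3_t=\beta X^2_{t-\ell}$, where $\beta\neq0$ and $\ell\geq2$. Then some additive model $M'$ containing the edge $X^1\to X^3$ has the same sampled law. If $M$ is linear Gaussian without instantaneous effects, so is $M'$.

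Consequently, for $d\geq3$, the summary causal graph is identifiable among prima facie additive models if and only if the periods are pairwise coprime.
\end{Theorem}

\begin{proof}
Let $h_j=\beta a_3^{j-\ell}$ for $j\geq\ell$, and $h_j=0$ otherwise. With $Y_t=\sum_jh_jU^2_{t-j}$, we have
\[
X^2_t=\Phi^2_t+U^2_t,\qquad X^3_t=\sum_jh_j\Phi^2_{t-j}+(Y_t+U^3_t).
\]
Here $\Phi^2$ is a function of $X^1$, and $(U^2,Y+U^3)$ is a centered Gaussian process independent of $X^1$. We modify $Y+U^3$ without changing the sampled covariances of this process.

Put $D_t=(\xi^2_t-a_2\xi^2_{t+1})/\Var(\xi^2_0)$ and $v=\Var(D_0)$. A direct computation gives
\begin{equation}\label{eq:dual}
\Cov(D_s,U^2_t)=\mathbf 1_{\{s=t\}},\qquad \Cov(D_s,D_t)=0\quad\text{if }|s-t|\geq2.
\end{equation}
Choose $m\in\{\ell,\ell+1\}$ not divisible by $\gcd(k_2,k_3)$. Set $\delta=h_m/v\neq0$ and $Y'_t=Y_t-\delta D_{t-m}$. For $t\in k_3\Z$ and $s\in k_2\Z$ we have $t-m\neq s$, so $\Cov(Y'_t,U^2_s)=\Cov(Y_t,U^2_s)$. For $j=0$ and for $j\geq2$,
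\[
\Cov(Y'_j,Y'_0)-\Cov(Y_j,Y_0)=-\delta(h_{m+j}+h_{m-j})+\delta^2v\,\mathbf 1_{\{j=0\}}=-\frac{h_m^2}{v}\,a_3^j,
\]
because $h_{m-j}=0$ when $j\geq2$. These values of $j$ include all nonnegative multiples of $k_3$. Let $U'^3$ be an independent centered Gaussian autoregression with coefficient $a_3$ and variance $\Var(U^3_0)+h_m^2/v$. Replacing $Y+U^3$ by $Y'+U'^3$ then preserves the sampled law.

The new third series satisfies \eqref{eq:model} with input
\[
\beta X^2_{t-\ell}-\delta(D_{t-m}-a_3D_{t-m-1}).
\]
Substituting $\xi^2_t=X^2_t-a_2X^2_{t-1}-F^2_t$ shows that this is an input from $\{1,2\}$, with all lags at least $m-1\geq1$. Its part in $X^1$ is a nonzero finite linear filter applied to $F^2$, in which the non-constant term of smallest lag cannot cancel. Hence $M'$ has the edge $X^1\to X^3$.

For the last statement, relabel the series so that the periods with a common factor are $k_2$ and $k_3$, and take $M$ without instantaneous effects. Both models are prima facie by Property~\ref{pr:pf}(a). The other direction is Theorem~\ref{th:main}.
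\end{proof}

\begin{Example}[The sign restriction]\label{ex:sign}
Let $k_2=2$, $k_3\geq2$ and $0<a<1$, and write $(\mathsf D_bx)_t=(1+b^2)x_t-bx_{t-1}-bx_{t+1}$. For $b\in\{a,-a\}$, let $U^2$ be an autoregression with coefficient $b$ and standard Gaussian noise. Set
\[
X^2_t=X^1_{t-1}+U^2_t,\qquad X^3_t=(\mathsf D_aX^1)_{t-3}+(\mathsf D_bU^2)_{t-2}+U^3_t .
\]
By \eqref{eq:dual}, the sampled law is the same for both values of $b$. After substituting $U^2_t=X^2_t-X^1_{t-1}$, the series $X^1$ enters $X^3$ through $\mathsf D_a-\mathsf D_b$. The edge $X^1\to X^3$ is thus present for $b=-a$ and absent for $b=a$.
\end{Example}

\subsubsection{Faithfulness Cannot Replace the Additive Form}

\begin{Theorem}\label{th:faith}
Let $d\geq3$, and suppose that some period exceeds $1$. There are two stationary processes with the same sampled law and different acyclic summary causal graphs, both with the following properties. Each $X^q_t$ is a time-invariant Borel function of its parents and of an independent noise. Its only parent in its own series is $X^q_{t-1}$. The law is faithful to the full-time graph.
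\end{Theorem}

\begin{proof}
We first construct a faithful stationary process for any time-invariant acyclic full-time graph with bounded lags. Every finite directed acyclic graph admits a faithful Bayesian network with finitely valued variables \cite{Meek}. For each $n$, take such a network on the subgraph induced by $V\times\{0,\dots,n\}$, and place an independent copy on every time translate of this window. Let $Y^q_t$ list the values assigned to the vertex $(q,t)$, indexed by $n$ and by the position of $t$ in the window. This is a stationary process with time-invariant mechanisms. Any d-connection between finite sets is witnessed in a finite window, and so gives a conditional dependence in one copy. Adjoining independent components to the variables preserves a conditional dependence. Thus $Y$ is faithful. We code its values in $\{0,1\}^{\mathbb N}$.

Say that $k_2\geq2$. Let $\cG$ have the edges $X^q_{t-1}\to X^q_t$ for all $q$, together with
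\[
X^1_{t-1}\to X^2_t,\qquad X^2_{t-1}\to X^3_t,\qquad X^2_{t-2}\to X^3_t.
\]
Let $\cG'$ have in addition the edges $X^1_{t-2}\to X^3_t$. Take independent faithful processes $Y$ for $\cG$ and $Y'$ for $\cG'$, and further independent uniform variables $W_t,W'_t$ in $\{0,1\}^{\mathbb N}$. In both models, $X^q=(Y^q,Y'^q)$ for $q\neq2$. With $\oplus$ denoting addition modulo $2$, set
\[
X^2_t=(Y^2_t,\,Y'^2_t,\,W_t,\,W_{t-1}\oplus Y'^1_{t-1})\ \text{ in }M,\qquad X^2_t=(Y^2_t,\,Y'^2_t,\,W_t,\,W'_t)\ \text{ in }M'.
\]
The model $M'$ follows $\cG'$, and is faithful to it because $Y'$ is an independent component. In $M$, the value $Y'^1_{t-2}$ needed to generate $Y'^3_t$ is the sum of the fourth entry of $X^2_{t-1}$ and the third entry of $X^2_{t-2}$. So $M$ follows $\cG$, and is faithful to it because $Y$ is an independent component.

As $t$ ranges over $k_2\Z$, the indices $t$ and $t-1$ are all distinct. Given $(Y,Y')$, the last two entries of the sampled $X^2_t$ are therefore independent and uniform in both models. The sampled laws are equal. A Borel injection into $\mathbb R$ makes all series real-valued.
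\end{proof}

\subsection{Extension to Hidden Common Causes and Cycles}\label{sec:cont}

Coprimality refers to the time step of the system, which may not exist. We now let time be continuous and the periods be positive real numbers. In this setting we can allow cycles, nonlinear self-dependence and hidden series.

\begin{Definition}[Delay model]
Let $V^+\supseteq V$ be a finite set of series, of which only those in $V$ are observed. A delay model is a stationary process with continuous paths and finite fourth moments that satisfies
\[
dX^q_t=b_q(Z^q_t)\,dt+\sigma_q\,dB^q_t,\qquad Z^q_t=(X^p_{t-\gamma})_{(p,\gamma)\in I_q},\qquad q\in V^+ .
\]
Here $I_q\subset V^+\times[0,\infty)$ is finite, $b_q$ is $C^1$ with bounded gradient, and $\sigma_q>0$. The $B^q$ are independent Brownian motions whose future increments are independent of the past of $(X,B)$. For distinct $p,q\in V$ and $(p,\gamma)\in I_q$, we require that $\gamma>0$, and that the partial derivative $\partial_{p\gamma}b_q$ either does not change sign or depends only on $(X^q_t,X^p_{t-\gamma})$.
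\end{Definition}

The last requirement covers monotone interactions and sums of pairwise couplings, in particular additive drifts. We put $\partial_{p\gamma}b_q=0$ when $(p,\gamma)\notin I_q$. There is an edge $X^p\to X^q$ with delay $\gamma$ if $\partial_{p\gamma}b_q(Z^q_0)$ is not almost surely zero. Influence through a hidden series does not count as an edge.

\begin{Property}\label{pr:kink}
Let $p\neq q$, and let $\varphi$ and $g$ be smooth functions that are bounded together with each of their derivatives. Then $c(\ell)=\E[\varphi(X^q_\ell)g(X^p_0)]$ is $C^1$ on $(0,\infty)$, and for every $\ell>0$,
\begin{equation}\label{eq:kink}
\lim_{\varepsilon\downarrow0}\frac{2c'(\ell)-c'(\ell+\varepsilon)-c'(\ell-\varepsilon)}{\varepsilon}
=\sigma_p^2\,\E\big[\varphi'(X^q_0)\,g'(X^p_{-\ell})\,\partial_{p\ell}b_q(Z^q_0)\big].
\end{equation}
\end{Property}

\begin{proof}
We may assume that $(q,0)\in I_q$. Put $G_t=g(X^p_t)$ and
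\[
\Lambda_t=\varphi'(X^q_t)\,b_q(Z^q_t)+\tfrac12\sigma_q^2\varphi''(X^q_t).
\]
Then $\Lambda_t=\lambda(Z^q_t)$ for a $C^1$ function $\lambda$ whose gradient grows at most linearly. It\^o's formula and stationarity give $c'(\ell)=\E[\Lambda_\ell G_0]=\E[\Lambda_0G_{-\ell}]$, which is continuous in $\ell$. By stationarity again, for $\varepsilon<\ell$ the numerator in \eqref{eq:kink} equals
\[
\E\big[(\Lambda_\varepsilon-\Lambda_0)(G_{\varepsilon-\ell}-G_{-\ell})\big].
\]
Let $N^{r\gamma}_\varepsilon=(B^r_{\varepsilon-\gamma}-B^r_{-\gamma})/\sqrt\varepsilon$. The drifts are bounded in $L^4$, so
\[
(X^r_{\varepsilon-\gamma}-X^r_{-\gamma})/\sqrt\varepsilon=\sigma_rN^{r\gamma}_\varepsilon+O(\sqrt\varepsilon)\quad\text{in }L^4 .
\]
Apply the mean value formula, in integral form, to $\lambda$ and $g$. The averaged gradient of $\lambda$ converges almost surely to $\nabla\lambda(Z^q_0)$ and is bounded in $L^4$, so it converges in $L^2$. The averaged derivative of $g$ converges boundedly to $g'(X^p_{-\ell})$. By H\"older's inequality, the quotient in \eqref{eq:kink} equals
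\[
\sum_{(r,\gamma)\in I_q}\sigma_r\sigma_p\,\E\big[\partial_{r\gamma}\lambda(Z^q_0)\,g'(X^p_{-\ell})\,N^{r\gamma}_\varepsilon N^{p\ell}_\varepsilon\big]+o(1).
\]

On a short interval $0\leq u\leq\varepsilon_0$, the processes $B^r_{u-\gamma}-B^r_{-\gamma}$, indexed by $I_q\cup\{(p,\ell)\}$, form a standard multidimensional Brownian motion. Let $(\mathcal B_u)$ be its natural filtration. By Blumenthal's zero--one law and backward martingale convergence, $\E[Y\mid\mathcal B_\varepsilon]\to\E Y$ in $L^2$ for every $Y\in L^2$. The product $N^{r\gamma}_\varepsilon N^{p\ell}_\varepsilon$ is $\mathcal B_\varepsilon$-measurable and bounded in $L^2$. Its mean is $1$ if $(r,\gamma)=(p,\ell)$, and $0$ otherwise. Hence
\[
\E\big[Y N^{r\gamma}_\varepsilon N^{p\ell}_\varepsilon\big]\longrightarrow \E[Y]\,\mathbf 1_{\{(r,\gamma)=(p,\ell)\}} .
\]
Finally, $\partial_{p\ell}\lambda(Z^q_0)=\varphi'(X^q_0)\,\partial_{p\ell}b_q(Z^q_0)$, because $p\neq q$.
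\end{proof}

\begin{Theorem}\label{th:cont}
Let $p,q\in V$ be distinct. If $k_p/k_q$ is irrational, then in every delay model the sampled law of $(X^p,X^q)$ determines whether $X^p\to X^q$, and with which delays. If $k_p/k_q$ is rational, there are two linear Gaussian delay models with the same sampled law, only one of which has this edge.

Consequently, the summary causal graph is identifiable among delay models if and only if the periods are pairwise incommensurable. This holds for almost every vector of periods.
\end{Theorem}

\begin{proof}
If the ratio is irrational, then $k_q\Z-k_p\Z$ is dense in $\mathbb R$. The sampled law gives $c$ on this set, hence on $(0,\infty)$ by continuity. It therefore determines \eqref{eq:kink} for all $\ell$, $\varphi$ and $g$. If there is no edge with delay $\ell$, this quantity always vanishes. Suppose that there is one. If $\partial_{p\ell}b_q$ does not change sign, the quantity is nonzero for $\varphi=g=\tanh$. Otherwise, $\partial_{p\ell}b_q(Z^q_0)=w(X^q_0,X^p_{-\ell})$ for a bounded function $w$. Multiplying the law of this pair by $w$ gives a nonzero finite signed measure. Such a measure cannot annihilate all products $\varphi'\otimes g'$ of smooth compactly supported functions. The edge is thus detected in both cases.

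If the ratio is rational, both periods are integer multiples of some $\nu>0$. Choose $0<\gamma_1<\dots<\gamma_4<\nu$ and let $h(\tau)=\sum_{j=1}^4\beta_je^{-(\tau-\gamma_j)}\mathbf 1_{\{\tau\geq\gamma_j\}}$. The three linear equations
\[
\sum_j\beta_je^{\gamma_j}=0,\qquad\int_0^\nu h(\tau)e^{\tau}d\tau=0,\qquad\int_0^\nu h(\tau)e^{-\tau}d\tau=0
\]
have a solution $\beta\neq0$. By the first, $h$ is supported in $(0,\nu)$. Consider the stationary solution of
\[
dX^p_t=-X^p_t\,dt+dB^p_t,\qquad dX^q_t=\Big(-X^q_t+\sum_j\beta_jX^p_{t-\gamma_j}\Big)dt+dB^q_t,
\]
the other series being independent Ornstein--Uhlenbeck processes. Then $X^q_t$ is the sum of $\int h(\tau)X^p_{t-\tau}\,d\tau$ and a process independent of $X^p$. For $s,t\in\nu\Z$, the sign of $t-s-\tau$ is constant for $\tau\in(0,\nu)$, so
\[
\Cov(X^q_t,X^p_s)=\tfrac12\int_0^\nu h(\tau)e^{-|t-s-\tau|}\,d\tau=0 .
\]
The two sampled series are jointly Gaussian, hence independent. Replacing $X^p$ in the equation of $X^q$ by an independent hidden copy removes the edge and preserves the sampled law.
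\end{proof}

\section{Complexity Analysis}\label{sec:time}

We return to discrete time and ask how long one must observe. The data are the sampled values of one trajectory on $\{1,\dots,T\}$. Condition~\eqref{eq:T2} relies on a correlation $a_q^{k_q}$, which is exponentially small in the period. We show that it can be avoided when each cause is correlated, through its own noise, with some other series.

\begin{Definition}[Regular models]
For $K\geq25$, let $\cC(d,K)$ be the class of additive models, with no sign restriction on the $a_q$, such that:
\begin{itemize}
\item all lags lie between $1$ and $K$, $|a_q|\leq1-1/K$, and the noises are centered Gaussian with standard deviation in $[1/K,K]$;
\item each $f^{pq}_\gamma$ is $K$-Lipschitz with $|f^{pq}_\gamma(0)|\leq K$, and for each edge $X^p\to X^q$ some $f^{pq}_\gamma$ has oscillation at least $1/K$ on $[-K,K]$;
\item for each $q$ with a child, $|\Cov(U^q_0,X^r_0)|\geq1/K$ for some $r\neq q$.
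\end{itemize}
\end{Definition}

\begin{Property}\label{pr:cross}
For $d\geq2$, two models of $\cC(d,K)$ with the same cross laws have the same summary causal graph.
\end{Property}

\begin{proof}
Call the models $M$ and $M'$. Suppose that $A\neq V$ is ancestral in both, and that its elements have the same parents in both. Let $A_0$ be the set of elements of $A$ that have a child in either model; it is ancestral too. Suppose also that $X^{A_0}$ has the same law in both models. All this holds for $A=\emptyset$.

Choose $q\notin A$ whose parents in $M'$ lie in $A$, hence in $A_0$. The pair $(\alpha,H)=(a'_q,F'^q)$ satisfies \eqref{eq:T1} for $(A_0,q)$ in $M'$, and so in $M$ by Property~\ref{pr:obs}. Thus \eqref{eq:white} holds in $M$, as its proof uses only \eqref{eq:T1} and $|\alpha|<1$. There are no instantaneous effects, so $\Psi_t-\alpha\Psi_{t-1}$ also lies in $\cN_{t-1}$, and is constant. By stationarity, $\Psi$ is constant. It follows that, up to a constant,
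\begin{equation}\label{eq:filter}
F^q_t-\alpha F^q_{t-1}=H_t-a_qH_{t-1}.
\end{equation}
Looking at the smallest lag of each series, the left side involves exactly the parents of $q$ in $M$, and the right side exactly those in $M'$. By Property~\ref{pr:unique}, the parents agree.

If $q$ has no child in either model, the induction step is complete. Otherwise, note that $R$ equals $U^q$ in $M$, up to a constant, and $U'^q$ in $M'$. For $r\neq q$, the covariances $\Cov(R_t,X^r_0)$ are the same in both models, as in Property~\ref{pr:obs}. For some $r$ the value at $t=0$ is nonzero. The ratio of the values at $t=1$ and $t=0$ is $a_q$ in $M$ and $a'_q$ in $M'$. So $a_q=a'_q$, and by \eqref{eq:filter} the stationary process $F^q-H$ is constant. The cross laws give the law of $X^q_0$, so \eqref{eq:cum} and \eqref{eq:dec} show that $X^{A_0\cup\{q\}}$ has the same law in both models.
\end{proof}

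\begin{Theorem}\label{th:time}
Let $d\geq2$.

\emph{(a)} There is a constant $C$, depending only on $d$ and $K$, with the following property. For all pairwise coprime periods and all $0<\delta\leq1/4$, some estimator returns the true graph with probability at least $1-\delta$ in every model of $\cC(d,K)$, as soon as
\[
T\geq C\log(1/\delta)\max_{p\neq q}k_pk_q .
\]

\emph{(b)} For arbitrary periods, if an estimator returns the true graph with probability at least $3/4$ in every model of $\cC(d,K)$, then
\[
T\geq\max_{p\neq q}\ \big(4^{\gcd(k_p,k_q)}-1\big)\lcm(k_p,k_q).
\]
\end{Theorem}

\begin{proof}
(a) Realize all models on the same standard Gaussian variables, and give the functions the topology of locally uniform convergence. For a fixed graph, $X^q_t$ is continuous in $L^2$ as a function of the parameters. This follows along a causal order from \eqref{eq:dec}, the Lipschitz bound and dominated convergence. The constraints defining $\cC(d,K)$ are therefore closed. By the Arzel\`a--Ascoli theorem, the models with a given graph form a compact set.

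By Property~\ref{pr:cross}, two models with different graphs differ in some moment $\mu=\E\,\psi(X^p_0,X^q_\ell)$, with $p\neq q$ and $\psi$ bounded and $1$-Lipschitz. These moments are continuous in the model. By compactness, there are $\eta>0$ and finitely many such moments $\mu_i$ such that any two models with different graphs differ by more than $2\eta$ in one of them. This choice depends only on $d$ and $K$.

Estimate $\mu_i$ by the average $\hat\mu_i$ over the observed pairs with the required lag $\ell_i$. By Property~\ref{pr:lags}, their number satisfies $n_i\geq(T-|\ell_i|)/(k_{p_i}k_{q_i})-1$. By \eqref{eq:dec} and induction along a causal order, $X^q_t$ is Lipschitz in each Gaussian variable at time $s\leq t$, with constant at most $C_1\rho^{t-s}$. Here $\rho<1$, and $\rho$ and the constants $C_j$ depend only on $d$ and $K$. Summing geometric series, the coordinatewise Lipschitz constants of $\hat\mu_i$ are each at most $C_2/n_i$, and their sum is at most $C_2$. The sum of their squares is thus at most $C_2^2/n_i$. Gaussian concentration gives
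\[
\mathbb P(|\hat\mu_i-\mu_i|>\eta)\leq2\exp\big(-n_i\eta^2/(2C_2^2)\big).
\]
For $C$ large enough, all estimates are within $\eta$ of their targets with probability at least $1-\delta$. Return the first graph, in a fixed enumeration, that has a model in $\cC(d,K)$ whose moments are within $\eta$ of the estimates. On that event, the true graph is the only such graph.

(b) Fix $p\neq q$, and let $\nu=\gcd(k_p,k_q)$, $L=\lcm(k_p,k_q)$ and $\beta=1/15$. With independent standard Gaussian $\zeta^p_t,\zeta^q_t$, let $M$ be given by
\[
X^p_t=\tfrac12X^p_{t-1}+\zeta^p_t,\qquad
X^q_t=\tfrac12X^q_{t-1}+\beta\big(X^p_{t-1}-\tfrac12X^p_{t-2}\big)+\sqrt{1-\beta^2}\,\zeta^q_t .
\]
Let $M'$ exchange the roles of $p$ and $q$. The other series are isolated and have the same law in both models. Each of $X^p$ and $X^q$ has autocovariance $\frac43 2^{-|\ell|}$ in both models. The covariance $\Cov(X^p_0,X^q_\ell)$ equals $\frac43\beta\,2^{-|\ell-1|}$ in $M$ and $\frac43\beta\,2^{-|\ell+1|}$ in $M'$. Its value at $\ell=0$ is $2/45$, and both models lie in $\cC(d,K)$.

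These cross-covariances agree at $\ell=0$ and differ by $2\beta\,2^{-|\ell|}$ otherwise. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the observed values of the two series, and let $\Delta=\Sigma'-\Sigma$. Only lags in $\nu\Z$ occur, each at most $T/L+1$ times. Therefore
\[
\|\Delta\|_F^2\leq2\Big(\frac TL+1\Big)\sum_{\ell\in\nu\Z\setminus\{0\}}4\beta^24^{-|\ell|}\leq\frac{64}{3}\beta^2\Big(\frac TL+1\Big)4^{-\nu}.
\]
In both models, the Fourier transform of the matrix autocovariance has eigenvalues $(1\pm\beta)/|1-e^{i\omega}/2|^2\geq2/9$. The eigenvalues of $\Sigma$ and $\Sigma'$ are thus at least $2/9$. The sum of the two Kullback--Leibler divergences between the laws of the data is
\[
\tfrac12\tr\big(\Sigma^{-1}\Delta\,\Sigma'^{-1}\Delta\big)\leq\frac{81}{8}\|\Delta\|_F^2\leq216\,\beta^2\Big(\frac TL+1\Big)4^{-\nu}\leq\Big(\frac TL+1\Big)4^{-\nu}.
\]
Success with probability $3/4$ in both models requires a total variation distance of at least $1/2$. By Pinsker's inequality, each divergence is then at least $1/2$. Hence $T/L+1\geq4^\nu$.
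\end{proof}

For pairwise coprime periods and fixed confidence, the two bounds match up to a constant. As an illustration, two series sampled every $60$ steps require more than $10^{37}$ steps of observation in the worst case. If the second is sampled every $61$ steps, then $3660\,C\log(1/\delta)$ steps suffice.

\section{Discussion and Conclusions}\label{sec:concl}

We have characterized the sampling periods at which a summary causal graph is identifiable: pairwise coprime periods for additive models in discrete time, and pairwise incommensurable periods for delay models in continuous time. Different sampling rates can thus supply information that a faster common rate does not. Subsampling all series onto a common grid destroys this information. When the rates can be chosen, they should share no common factor.

The results have limits. In discrete time, we assume acyclicity, no hidden series and linear first-order self-dependence. Theorem~\ref{th:faith} shows that the mechanisms cannot be arbitrary, but we do not know whether Theorem~\ref{th:main} extends to cycles or to nonlinear self-dependence. In continuous time, delays between observed series must be positive, and we give no rate of estimation. Finally, the constant in Theorem~\ref{th:time}(a) comes from compactness, so the bound is sharp in the periods but not explicit in $d$ and $K$. We have not run experiments, and an efficient finite-sample version of Algorithm~\ref{alg} remains to be developed.

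\end{document}
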